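\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{On the Uniqueness of Minimizers under\\ Generalized Polyak-\L{}ojasiewicz Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:\R^n\to\R$ satisfy the generalized Polyak-\L{}ojasiewicz inequality $\|\nabla f\|^\alpha\ge\mu(f-\min f)$ with $1<\alpha\le2$, and let its set of minimizers be bounded. This set is known to be connected if $f$ is $\cC^1$, and to be a point if $\alpha=2$ and $f$ is $\cC^2$. We prove that it is a point for every such $\alpha$ as soon as $f$ is of class $\cC^{\alpha/(\alpha-1)}$, and that this order of smoothness is sharp. For an invex $\cC^1$ function that is increasing at infinity, the inequality and the extra smoothness are needed only near the minimizers, and both are automatic if the function is real-analytic. The proof extends a classical property of real-analytic sets, that they carry cycles modulo two, to sets of minimizers of finitely differentiable functions satisfying the inequality. When the players' objectives, or the potential, satisfy the same assumptions, invex-incave minimax problems and incave potential games have exactly one equilibrium.
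\end{abstract}

\section{Introduction}

Many global convergence guarantees in nonconvex optimization rest on \emph{invexity}, the property that all stationary points are global minimizers \cite{Hanson}. Its usual quantitative form is the $\alpha$-Polyak-\L{}ojasiewicz ($\alpha$-PL) inequality \cite{Polyak,Loj}
\begin{equation}\label{eq:PL}
\|\nabla f(x)\|^\alpha\ \ge\ \mu\,\bigl(f(x)-\min f\bigr),\qquad \mu>0 .
\end{equation}
The case $\alpha=2$ is the classical PL inequality, and exponents $\alpha<2$ allow degenerate minima. One attraction of these conditions over strong convexity is that they seem to permit a whole continuum of solutions.

Thoma, Shen and He \cite{TSH} recently studied the shape of this continuum. They proved that an invex $\cC^1$ function that is increasing at infinity has connected sublevel sets. They deduced that a bounded set of minimizers is connected under \eqref{eq:PL} for any $\alpha>1$, and obtained similar results for games. For $\alpha=2$ and $f\in\cC^2$ much more is true: Criscitiello, Rebjock and Boumal \cite{CRB} showed that a bounded set of minimizers is a single point.

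The proof of that result does not extend to $\alpha<2$. It uses the Hessian to show that the minimizers form a manifold without boundary. For $\alpha<2$ the Hessian can vanish, and near its minimizers even a polynomial such as $(y^2-x^3)^2$ satisfies \eqref{eq:PL} while having a singular set of minimizers. It is therefore unclear whether uniqueness is special to $\alpha=2$, or whether it holds for all exponents once $f$ is smooth enough.

In this work, we show that it holds for all $\alpha\in(1,2]$, and we find the exact amount of smoothness required. A bounded set of minimizers is a point if $f$ is of class $\cC^p$, where $p=\alpha/(\alpha-1)$, and it can be a ball for any lower order. The reason is a local theorem that needs no invexity: under \eqref{eq:PL}, the minimizers of a $\cC^p$ function carry nonzero cycles modulo two. We then use uniqueness to study minimax problems and games.

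\paragraph{Related Work}
For $\alpha=2$, the manifold structure of the minimizers is due to Feehan \cite{Feehan} for analytic functions and to Rebjock and Boumal \cite{RB} for $\cC^2$ functions. Boumal, Criscitiello and Rebjock \cite{BCR} developed \cite{CRB} into a normal form for smooth PL functions. Sontag \cite{Sontag} extended this form to further gradient dominated functions, whose minimizers are again manifolds. For $\alpha<2$, the strongest conclusion we know of is the connectedness proved in \cite{TSH}; see also \cite{PS}.

Our local theorem is modeled on results for real-analytic sets. Borel and Haefliger \cite{BH} showed that such sets have a fundamental class modulo two. Sullivan \cite{Sullivan} showed that their links have even Euler characteristic and used this to define Stiefel-Whitney cycles; see also \cite{HT,FM,MP}. For analytic $f$, uniqueness can be deduced directly from these results. Our contribution is to replace analyticity by \eqref{eq:PL} and finitely many derivatives, where no triangulation of the set of minimizers is available. We borrow Sullivan's parity theorem and his formula for the cycles. The idea that a gradient inequality lets Taylor polynomials determine topology goes back to the Kuiper-Kuo theorem on isolated critical points \cite{Kuo}. Dense sets of regular points under \L{}ojasiewicz-type conditions appear, for $\cC^\infty$ functions, in \cite{Thom}.

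\section{Unique Minimizers of Invex Functions}\label{sec:unique}

We use the terminology of \cite{TSH}.

\begin{definition}[Invexity]
A differentiable function $f:\R^n\to\R$ is \emph{invex} if it has no stationary points other than global minimizers, and \emph{incave} if $-f$ is invex. It is \emph{increasing at infinity} if $\{z:f(z)\le f(x)\}$ is compact for every $x$, and \emph{decreasing at infinity} if $-f$ is increasing at infinity.
\end{definition}

Throughout, $\alpha>1$ and $p=\alpha/(\alpha-1)$. Since $p$ need not be an integer, we fix the meaning of $\cC^p$.

\begin{definition}[Smoothness of Order $p$]
Let $k=\lfloor p\rfloor$. A function on an open set is of class $\cC^p$ if it is $k$ times continuously differentiable and
\[
\|D^kf(x)-D^kf(y)\|=o\bigl(\|x-y\|^{p-k}\bigr)\qquad\text{as }\|x-y\|\to0,
\]
uniformly on compact subsets.
\end{definition}

For integer $p$ this is the usual class. In general it contains $\cC^m$ for every integer $m\ge p$.

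Our main tool is the following theorem. Homology is singular homology with coefficients in $\F=\mathbb{Z}/2$. Sets are said to converge if their distance functions converge pointwise.

\begin{theorem}[Minimizers Carry Cycles]\label{thm:cycle}
Let $U\subseteq\R^n$ be open, let $f:U\to[0,\infty)$ be of class $\cC^p$ with $\|\nabla f\|^\alpha\ge\mu f$ on $U$ for some $\mu>0$, and let $S=f^{-1}(0)$. Then the following holds for all $x$ in a dense subset of $S$. As $r\to0$, the sets $(S-x)/r$ converge to a linear subspace $L_x$, and
\[
H_d(S,S\setminus V;\F)\neq0,\qquad d=\dim L_x,
\]
for every open neighborhood $V$ of $x$ with compact closure in $U$. In particular, if $S$ is compact and infinite, then $H_d(S;\F)\ne0$ for some $d\ge1$.
\end{theorem}

The theorem says that $S$ has no boundary in a homological sense. For example, when $U=\R^n$ it rules out a segment, a ray and a half-space.

The proof is in Appendix~\ref{app:cycle}, and its idea is as follows. The inequality is invariant under the rescaling $f\mapsto r^{-p}f(r\,\cdot)$, and class $\cC^p$ is exactly what makes the rescaled function close to a polynomial on every unit ball. Limits of the rescaled sets $S/r$ are too coarse to be useful, since the cusp $y^2=x^3$ becomes a ray. We therefore record, for each simplex of a triangulation, the Euler characteristic of the part on which the local polynomial is nearly zero. The gradient inequality makes this number insensitive to the choice of the threshold, and complex conjugation yields a parity relation between the faces of a simplex. Both facts hold only for most simplices, but a random perturbation of the triangulation achieves them for all simplices at once. The parity relations then say that a certain explicit chain is a cycle.

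On the other hand, invexity forces the set of minimizers to be contractible. This leaves only one possibility.

\begin{definition}[Regular Invex Function]\label{def:regular}
We call $f\in\cC^1(\R^n)$ \emph{regular invex} if it is invex and increasing at infinity and if, for some $\alpha>1$, it satisfies \eqref{eq:PL} and is of class $\cC^{\alpha/(\alpha-1)}$ on a neighborhood of its set of minimizers.
\end{definition}

\begin{theorem}[Uniqueness]\label{thm:main}
A regular invex function has exactly one minimizer.
\end{theorem}

\begin{proof}
Since $f$ is increasing at infinity, its set of minimizers $S$ is nonempty and compact. Assume $\min f=0$. For small $c>0$ the sets $\{f\le c\}$ are compact and shrink to $S$, so by Lemma~\ref{lem:flow} they deformation retract onto $S$.

For each $x$, the compact set $\{c\le f\le f(x)\}$ contains no stationary point. Hence the flow of a smooth descent field, stopped at level $c$, is a deformation retraction of $\R^n$ onto $\{f\le c\}$. Thus $S$ is contractible. By Theorem~\ref{thm:cycle} it is finite, and so it is a point.
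\end{proof}

Equivalently, a function that satisfies the other conditions of Definition~\ref{def:regular} and has two minimizers must have a stationary point at a strictly higher level. In contrast to the mountain pass theorem, no barrier between the two minimizers is required.

For functions that satisfy \eqref{eq:PL} globally, we obtain the threshold announced in the introduction.

\begin{theorem}[Sharp Threshold under $\alpha$-PL]\label{thm:sharp}
Let $1<\alpha\le2$ and $p=\alpha/(\alpha-1)$.
\begin{enumerate}
\item If $f\in\cC^p(\R^n)$ satisfies \eqref{eq:PL} on $\R^n$ and its set of minimizers is nonempty and bounded, then this set is a point.
\item Let $m=\lceil p\rceil-1$. There is a function satisfying \eqref{eq:PL} on $\R^n$ whose set of minimizers is the unit ball and whose $m$-th derivative is locally H\"older continuous with exponent $p-m\in(0,1]$.
\end{enumerate}
\end{theorem}

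\begin{proof}
For the first part, Lemma~\ref{lem:flow} with $U=\R^n$ shows that the set of minimizers is a deformation retract of $\R^n$. It is compact, so Theorem~\ref{thm:cycle} shows that it is a point. For the second part, take $f(x)=\max(\|x\|-1,0)^p$, which satisfies $\|\nabla f\|^\alpha=p^\alpha f$.
\end{proof}

For example, when $\alpha=4/3$, class $\cC^4$ forces uniqueness and a locally Lipschitz third derivative does not. When $\alpha=2$ we recover the theorem of \cite{CRB}.

\begin{rem}
For $\alpha=1$ even class $\cC^\infty$ is not enough. The function that vanishes on the unit ball and equals $\exp(\|x\|-1/(\|x\|-1))$ outside it is smooth and satisfies $\|\nabla f\|\ge f$.
\end{rem}

For analytic objectives there is no inequality to verify.

\begin{prop}\label{prop:analytic}
A real-analytic invex function on $\R^n$ that is increasing at infinity is regular invex, and hence has exactly one minimizer.
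\end{prop}

\begin{proof}
The gradient inequality of \L{}ojasiewicz \cite{Loj} gives \eqref{eq:PL} with some $\alpha>1$ near each minimizer. By compactness, one exponent and one constant work near all of them.
\end{proof}

Uniqueness also determines the whole landscape up to a continuous change of variables. The step from a unique stationary point to this normal form is due to Gr\"une, Sontag and Wirth \cite{GSW}.

\begin{prop}\label{prop:normal}
If $f$ is regular invex and $f(x)\to\infty$ as $\|x\|\to\infty$, then $f=\min f+\|\Phi\|^2$ for a homeomorphism $\Phi$ of $\R^n$.
\end{prop}

\section{Unique Solutions in Nonconvex Games}\label{sec:games}

We now apply Theorem~\ref{thm:main} to the three classes of games considered in \cite{TSH}. Whenever a player's objective is assumed to be regular invex, the exponent, the constant and the neighborhood in Definition~\ref{def:regular} may depend arbitrarily on the actions of the opponents. By Proposition~\ref{prop:analytic}, regularity is no additional restriction for analytic objectives.

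\subsection{Invex-Incave Minimax Optimization}

Consider the problem $\min_{x\in\R^{n_x}}\max_{y\in\R^{n_y}}f(x,y)$.

\begin{assum}\label{assum:minimax}
The function $f$ is $\cC^1$, and for all $x$ and $y$ the functions $f(\cdot,y)$ and $-f(x,\cdot)$ are regular invex.
\end{assum}

A pair $(x,y)$ is a \emph{saddle point} if $x$ minimizes $f(\cdot,y)$ and $y$ maximizes $f(x,\cdot)$. It is a \emph{minimax point} if $x$ minimizes $F=\max_{y'}f(\cdot,y')$ and $y$ maximizes $f(x,\cdot)$. \emph{Maximin points} are defined by exchanging the players.

In \cite{TSH} these three solution sets are shown to coincide and to be connected when the best responses are inner Lipschitz or suitably H\"older continuous. This is verified there under locally uniform $\alpha$-PL conditions with $\alpha>3/2$. With the additional smoothness in Assumption~\ref{assum:minimax}, every $\alpha>1$ is allowed and the conclusion is stronger.

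\begin{prop}\label{prop:minimax}
Under Assumption~\ref{assum:minimax}, $f$ has exactly one saddle point. It is also the only minimax point and the only maximin point.
\end{prop}

The function $\max(\|x\|-1,0)^p-\max(\|y\|-1,0)^p$ shows that the order of smoothness is again sharp.

\subsection{Incave Potential Games}

Let player $i$ choose $a_i\in\R^{n_i}$ to maximize a $\cC^1$ utility $u_i(a)$. A \emph{potential} is a function $\Pi$ with $\nabla_{a_i}\Pi=\nabla_{a_i}u_i$ for all $i$.

\begin{prop}\label{prop:potential}
If the game has a potential $\Pi$ such that $-\Pi$ is regular invex, then it has exactly one pure Nash equilibrium.
\end{prop}

\subsection{$n$-player Incave Games}

General incave games can have several isolated equilibria. Best responses, however, behave as they do in strictly concave games.

\begin{prop}\label{prop:nplayer}
Suppose that every $u_i$ is continuous and that $-u_i(\cdot,a_{-i})$ is regular invex for all actions $a_{-i}$ of the opponents. Then the joint best response is a single-valued continuous map. If it maps a nonempty compact convex set into itself, then that set contains a pure Nash equilibrium.
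\end{prop}

\section{Conclusion}

For every $\alpha\in(1,2]$, the $\alpha$-PL inequality is compatible with a bounded continuum of minimizers only below the order of smoothness $\alpha/(\alpha-1)$. At or above this order, an objective with more than one minimizer must either have unbounded solution set or violate the inequality somewhere. Two questions remain open. We do not characterize the unbounded sets of minimizers that can occur for $\alpha<2$, as \cite{BCR} does for $\alpha=2$. Our proof also relies on compactness arguments, so it gives no quantitative statement for functions that satisfy the inequality only approximately.

\appendix
\section{Proofs}

Theorem~\ref{thm:cycle} is proved in Appendix~\ref{app:cycle}, and the remaining propositions follow it. Appendix~\ref{app:aux} states the results we quote from tame geometry and proves five lemmas. The central ones are Lemmas~\ref{lem:limit} and~\ref{lem:most}, which give the parity relations.

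We use the following conventions. Balls $B(v,\rho)$ are closed. \emph{Definable} means definable in the o-minimal structure $\R_{\exp}$ \cite{Wilkie}, which contains the semialgebraic sets and the map $r\mapsto r^p$. For rational $p$ one may read ``semialgebraic'' throughout. We write $\chi$ for the additive Euler characteristic of definable sets, which is the usual one on compact sets, and $\equiv$ for congruence modulo two. Simplices are closed and nondegenerate and may have any dimension. The relative interior and boundary of a simplex $Q$ are $Q^\circ$ and $\partial Q$, and $F<Q$ means that $F$ is a nonempty proper face. Sets of simplices are measured by Lebesgue measure on their vertices.

Let $f$ be as in Theorem~\ref{thm:cycle}. After multiplying $f$ by a large constant, we may assume that
\begin{equation}\label{eq:norm}
\|\nabla f\|\ge4p\,f^{1-1/p}\quad\text{on }U .
\end{equation}
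Put $k=\lfloor p\rfloor$ and fix a rational $\theta\in[1-1/p,1)$.

\begin{definition}[Admissible Pair]
Let $P$ be a polynomial of degree at most $k$ and let $\eps>0$. The pair $(P,\eps)$ is \emph{admissible} on a ball $B$ if
\[
P\ge-\eps\ \text{ on }B,\qquad\|\nabla P\|\ge P^\theta\ \text{ on }B\cap\{\eps\le P\le1\}.
\]
\end{definition}

For $r>0$ let $f_r(u)=r^{-p}f(ru)$ and $S_r=S/r$. The function $f_r$ again satisfies \eqref{eq:norm}. Let $P_{r,z}$ be its Taylor polynomial of degree $k$ at $z$. Since $f\in\cC^p$, for each compact $C\subset U$ and each $R>0$ there are numbers $\eps(r)>0$, tending to $0$ with $r$, such that
\begin{equation}\label{eq:taylor}
|f_r-P_{r,z}|+\|\nabla f_r-\nabla P_{r,z}\|\le\eps(r)/2\quad\text{on }B(z,R),\ \text{ for all }z\in C/r .
\end{equation}
The pair $(P_{r,z},\eps(r))$ is admissible on $B(z,R)$. Indeed, write $P=P_{r,z}$. Then $P\ge-\eps(r)$ because $f_r\ge0$. Where $\eps(r)\le P\le1$ we have $f_r\ge P/2$, and therefore $\|\nabla P\|\ge2P^{1-1/p}-P/2\ge P^\theta$.

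\subsection{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}

\begin{proof}
Let $x$ belong to the dense set given by Lemma~\ref{lem:flat}. Translate $x$ to the origin, and write $L=L_x$ and $d=\dim L$. If $d=0$, then $x$ is isolated in $S$ and the claim is clear. So let $d\ge1$. Fix a compact neighborhood $C\subset U$ of $\overline V$. Put $\Delta=2\sqrt n$ and $R=20\Delta$, and let $\eps=\eps(r)$ be as in \eqref{eq:taylor}. Throughout, $r$ is sufficiently small.

\paragraph{A Random Triangulation:}
Take the standard periodic triangulation of $\R^n$ with vertex set $\mathbb{Z}^n$, which subdivides each unit cube. Move the vertices independently, each uniformly in a ball of a small radius depending only on $n$. The piecewise affine extension of this motion is a small Lipschitz perturbation of the identity, so the result is again a triangulation. Every simplex $Q$ has diameter at most $\Delta$ and lies in the interior of $B(z,\Delta)$ for each of its original lattice vertices $z$. Let $z_Q$ be one of these lattice vertices, chosen in advance.

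If $z_Q\in C/r$, put
\[
A_Q=\{P_{r,z_Q}\le\eps\},\qquad a(Q)=\chi(A_Q\cap Q)\bmod2 .
\]
Otherwise put $a(Q)=0$. On $A_Q\cap Q$ we have $f_r\le2\eps$, so Lemma~\ref{lem:flow} gives
\begin{equation}\label{eq:near}
a(Q)\ne0\ \Longrightarrow\ \dist(Q,S_r)\le1 .
\end{equation}

Call $Q$ \emph{inner} if all its lattice vertices lie in $C/r$. Consider the following events.
\begin{itemize}
\item[$E_Q$:] (for inner $Q$) For $F=Q$ and for every $F<Q$, we have $\chi(A_Q\cap F)\equiv a(F)$ and $\chi(A_Q\cap\partial F)\equiv0$.
\item[$E_0$:] For every $Q$ with $\|z_Q\|\le8\Delta$, we have $a(Q)=1$ if and only if $Q$ meets $L$.
\end{itemize}
The pairs $(P_{r,z_Q},\eps)$ and $(P_{r,z_F},\eps)$ are admissible on $B(z_Q,\Delta)$, and the two polynomials differ there by at most $\eps$. By Lemma~\ref{lem:most}, the probability that $E_Q$ fails tends to $0$ with $r$, uniformly in $Q$.

For $E_0$, apply the same lemma to $(P_{r,z_Q},\eps)$ and the pair $(P_{r,0},\tilde\eps(r))$ of Lemma~\ref{lem:flat}. Together, the two lemmas give $a(Q)\equiv\chi(L\cap Q)$ with probability tending to $1$ for each of the boundedly many simplices involved. As $L\cap Q$ is convex, the probability that $E_0$ fails also tends to $0$.

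There are finitely many events, and each shares random vertices with at most $D_n$ others, where $D_n$ depends only on $n$. The Lov\'asz local lemma \cite{EL} states that they hold simultaneously with positive probability if each fails with probability at most $1/(4D_n)$. We can therefore fix a triangulation for which they all hold. We may also assume that all simplices are transverse to $L$, since this holds almost surely.

For inner $Q$, the event $E_Q$ gives $a(F)\equiv\chi(A_Q\cap F^\circ)$ for all $F<Q$. By additivity,
\begin{equation}\label{eq:euler}
\sum_{F<Q}a(F)\equiv\chi(A_Q\cap\partial Q)\equiv0 .
\end{equation}

\paragraph{The Cycle:}
Choose a point $b_Q\in Q^\circ$ for every $Q$, with $b_Q\in L$ whenever $Q$ meets $L$. Define the finite $d$-chain
\[
w=\sum_{Q_0<Q_1<\dots<Q_d}a(Q_0)\,[b_{Q_0},\dots,b_{Q_d}]
\]
with coefficients in $\F$. The coefficient in $\partial w$ of a flag $Q_0<\dots<Q_{d-1}$ is a sum over the ways of inserting one more simplex into the flag.
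\begin{itemize}
\item Between two consecutive members whose dimensions differ by $j$, there are $2^j-2$ choices. Each has weight $a(Q_0)$.
\item Above $Q_{d-1}$ there is one choice for each simplex of its link, again of weight $a(Q_0)$. The link is a sphere or is empty, so the number of choices is even.
\item Below $Q_0$ the total weight is $\sum_{F<Q_0}a(F)$. By \eqref{eq:euler}, this vanishes if $Q_0$ is inner.
\end{itemize}
Hence $\partial w$ lies within distance $\Delta$ of the complement of $C/r$. By \eqref{eq:near}, $w$ lies within distance $2\Delta$ of $S_r$.

Next we identify $w$ in $B(0,5\Delta)$. By $E_0$, a flag whose simplex meets this ball has weight $1$ exactly when $Q_0$ meets $L$. By transversality, such a flag has $\dim Q_j=n-d+j$. These flags correspond to the complete flags of the polyhedral decomposition of $L$ into the cells $Q\cap L$. So in $B(0,5\Delta)$ the chain $w$ is a triangulation of $L$ in which every $d$-simplex has coefficient $1$.

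\paragraph{The Cycle Does Not Bound:}
Since $S_r\to L$, there is $\delta>0$ such that the disc $\mathcal D=L^\perp\cap B(0,\delta)$ lies in $V$ and $\dist(y,S)\ge\|y\|/2$ for all $y\in\mathcal D$. Let $w'$ be the image of $w$ under $u\mapsto ru$. A point of $\mathcal D$ on $w'$ is within $2\Delta r$ of $S$, so its norm is at most $4\Delta r$. In that region $w'$ coincides with $L$. Thus $w'$ has intersection number $1$ with $\mathcal D$ modulo two, and it is nonzero in
\[
H_d(\R^n\setminus\partial\mathcal D,\ \R^n\setminus V;\F).
\]
The maximum of $f$ on $w'$ tends to $0$ with $r$. So the deformation of Lemma~\ref{lem:flow} carries $w'$ into $S$ while moving points by $o(1)$. During this deformation $w'$ avoids $\partial\mathcal D$, which has positive distance from $S$, and $\partial w'$ avoids $V$. The resulting relative cycle is therefore nonzero in $H_d(S,S\setminus V;\F)$.

\paragraph{The Compact Case:}
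Let $S$ be compact and infinite. It is a retract of an open set by Lemma~\ref{lem:flow}, so it is locally connected and has finitely many components, each open in $S$. One of them is not a point. Choose $x$ in this component. Then $x$ is not isolated, so $L_x$ contains a unit vector and $d\ge1$. Taking $V\supset S$ gives $H_d(S;\F)\ne0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:normal}}

\begin{proof}
Assume $\min f=0$, let $x^*$ be the unique minimizer, and let $M=\{f=1\}$. This is a closed $\cC^1$ manifold. The sets $\{a\le f\le b\}$ with $a>0$ are compact and contain no stationary point. Hence each orbit of a smooth descent field on $\R^n\setminus\{x^*\}$ meets every positive level exactly once. Let $\pi(x)$ be the point of $M$ on the orbit of $x$. Then $(\pi,f)$ is a homeomorphism from $\R^n\setminus\{x^*\}$ onto $M\times(0,\infty)$.

It follows that $M$ is a homotopy sphere. By the topological Poincar\'e conjecture, proved by Smale, Freedman and Perelman, there is a homeomorphism $h$ from $M$ onto the unit sphere. Put $\Phi(x)=\sqrt{f(x)}\,h(\pi(x))$ and $\Phi(x^*)=0$. This map is continuous, bijective and proper, so it is a homeomorphism.
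\end{proof}

\subsection{Proofs of Propositions~\ref{prop:minimax}, \ref{prop:potential} and \ref{prop:nplayer}}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
By Lemma~\ref{lem:BR}, $f(x,\cdot)$ has a unique maximizer $y(x)$, which is continuous in $x$. The inequalities
\[
f(x',y(x))-f(x,y(x))\le F(x')-F(x)\le f(x',y(x'))-f(x,y(x'))
\]
show that $F$ is differentiable with $\nabla F(x)=\nabla_xf(x,y(x))$. The set $\{F\le F(0)\}$ lies in the compact set $\{x:f(x,y(0))\le f(0,y(0))\}$. So $F$ attains its minimum, and a minimax point exists.

At any minimax point $\nabla_xf=0$, so by invexity it is a saddle point. By symmetry, maximin points exist and are saddle points. Finally, let $(x,y)$ and $(x',y')$ be saddle points. Then
\[
f(x,y)\le f(x',y)\le f(x',y')\le f(x,y')\le f(x,y).
\]
Thus $x'$ minimizes $f(\cdot,y)$ and $y'$ maximizes $f(x,\cdot)$. Theorem~\ref{thm:main} gives $x'=x$ and $y'=y$.
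\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
Since $\Pi-u_i$ does not depend on $a_i$, every maximizer of $\Pi$ is an equilibrium. Conversely, an equilibrium is a stationary point of $\Pi$ and hence a maximizer. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nplayer}]
Combine Lemma~\ref{lem:BR} with Brouwer's fixed point theorem.
\end{proof}

\subsection{Auxiliary Results}\label{app:aux}

In a condition such as $t\ll c\le c'\ll\rho\le\rho'\ll1$, all parameters are positive, and each group is sufficiently small in terms of the groups to its right. We repeatedly use \emph{interleaving}: if in $X_1\to X_2\to X_3\to X_4$ the composites $X_1\to X_3$ and $X_2\to X_4$ are homotopy equivalences, then so are all three maps. We also quote the following facts.

\begin{itemize}
\item[(F1)] \emph{Triviality} \cite{vdD}. The Euler characteristic in a definable family is a definable function of the parameters, and it is semialgebraic for semialgebraic families. Let $h_s$ be a definable family of continuous functions on compact sets. Then there is a definable family of finite sets $Z_s\subset\R$ such that $\{h_s\le a\}\subset\{h_s\le b\}$ is a homotopy equivalence whenever $[a,b]$ misses $Z_s$. The frontier of a nonempty definable set has smaller dimension than the set. A closed definable set meets all small balls around each of its points in contractible sets.

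\item[(F2)] \emph{Euler calculus} \cite{Schapira,MP,Schurmann}. A constructible function is an integer combination of indicators of definable sets, and it can be integrated against $\chi$. Its \emph{dual} is
\[
\mathbb D\varphi(v)=\int_{\|u-v\|<\rho}\varphi\,d\chi,\qquad\rho\ll1 .
\]
For a simplex, $\mathbb D1_Q=\pm1_{Q^\circ}$. The \emph{specialization} of a definable family $(\varphi_t)_{t>0}$ is the constructible function
\[
v\mapsto\int_{B(v,\rho)}\varphi_t\,d\chi,\qquad t\ll\rho\ll1 .
\]
Both operations commute with external products and proper direct images. So for functions supported in a fixed ball, they commute with convolution with respect to $\chi$. Outside a nowhere dense definable set, $\mathbb D\varphi=\pm\varphi$, and the specialization at $v$ equals $\varphi_t(v)$ for small $t$.

\item[(F3)] \emph{Complex specialization} \cite{Verdier}. Let $\Gamma\subset\mathbb C^m\times\mathbb C$ be algebraic, with fibers $\Gamma_t\subset\mathbb C^m$. The function $z\mapsto\chi(\Gamma_t\cap B(z,\rho))$, where $t\ll\rho\ll1$, is an integer combination of indicators of complex algebraic sets.

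\item[(F4)] \emph{Sullivan's theorem} \cite{Sullivan}. The link of each point of a real algebraic set $Z$ has even Euler characteristic. Equivalently, $\mathbb D1_Z\equiv1_Z$.
\end{itemize}

We need two consequences of (F2). Let $A_t$ be a definable family of compact subsets of a ball $B$, and let $\psi$ be the specialization of $1_{A_t}$. For a compact polyhedron $K$, the function $v\mapsto\chi(A_t\cap(K+v))$ is the convolution $1_{A_t}*1_{-K}$. Hence for almost every $v$,
\begin{equation}\label{eq:generic}
\chi(A_t\cap(K+v))=\int_{K+v}\psi\,d\chi\qquad\text{for all small }t .
\end{equation}
Now suppose that $\mathbb D\psi\equiv\psi$ in the interior of $B$, and let $Q$ be a simplex. For almost every $v$ such that $Q+v$ lies in that interior,
\[
\int_{Q^\circ+v}\psi\,d\chi\equiv(\mathbb D\psi*\mathbb D1_{-Q})(v)=\mathbb D(\psi*1_{-Q})(v)\equiv\int_{Q+v}\psi\,d\chi ,
\]
and therefore
\begin{equation}\label{eq:even}
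\int_{\partial Q+v}\psi\,d\chi\equiv0 .
\end{equation}

\begin{lemma}[Descent Deformation]\label{lem:flow}
Let $f:U\to[0,\infty)$ be $\cC^1$ and satisfy \eqref{eq:norm}. Put $S=f^{-1}(0)$ and
\[
N=\{x\in U:f(x)^{1/p}<\dist(x,\R^n\setminus U)\}.
\]
There is a strong deformation retraction of $N$ onto $S$ that does not increase $f$ and keeps each point $x$ within distance $f(x)^{1/p}$ of its starting position. In particular, $\dist(x,S)\le f(x)^{1/p}$ on $N$.
\end{lemma}

\begin{proof}
This is the classical argument of \cite{Loj}. Let $g=f^{1/p}$, so that $\|\nabla g\|\ge4$ on $U\setminus S$. A partition of unity gives a smooth field $X$ on $U\setminus S$ with $\|X\|\le1$ and $\langle\nabla g,X\rangle\le-1$. Along a flow line, the decrease of $g$ is at least the elapsed time, and hence at least the length traveled. So the flow line from $x\in N\setminus S$ stays in $N\cap B(x,g(x))$ and converges within time $g(x)$. Its limit lies in $S$, since otherwise it could be continued. We stop it there.

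The position at time $s\,g(x)$ is continuous in $(x,s)\in N\times[0,1]$. Indeed, the flow is continuous away from $S$, and a point at which $g<\eta$ moves by less than $\eta$ afterwards.
\end{proof}

\begin{lemma}[Limits of Admissible Pairs]\label{lem:limit}
Let $(P_t,\eps_t)$ be a definable family of admissible pairs on $B$ with $\eps_t\to0$ as $t\to0$. Let $\psi$ be the specialization of the indicators of $\{P_t\le\eps_t\}\cap B$. For $v$ in the interior of $B$, put
\[
M(\rho,c,t)=\{P_t\le c\}\cap B(v,\rho).
\]
\begin{enumerate}
\item For $t\ll c\le c'\ll\rho\le\rho'\ll1$, the inclusion $M(\rho,c,t)\subset M(\rho',c',t)$ is a homotopy equivalence.
\item For $t\ll c\ll\rho\ll1$, we have $\psi(v)=\chi(M(\rho,c,t))$. The right-hand side does not change if $P_t$ is replaced by a definable family of polynomials $P'_t$ with $P'_t-P_t\to0$ uniformly on $B$.
\item If the family is semialgebraic, then $\mathbb D\psi\equiv\psi$ in the interior of $B$.
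\end{enumerate}
\end{lemma}

\begin{proof}
1. Apply (F1) once with $\rho$ and once with $c$ as the level. The exceptional triples $(\rho,c,t)$ form a definable set of dimension at most two. Its limit set at $t=0$ has dimension at most one. The part of this limit set with $c>0$ has finitely many limit points at $c=0$. So in the stated range the rectangle $[\rho,\rho']\times[c,c']\times\{t\}$ contains no exceptional triple.

This argument does not use admissibility. It also shows that $M(\rho,\eps_t,t)\subset M(2\rho,\eps_t,t)$ is a homotopy equivalence for $t\ll\rho\ll1$.

2. Run the normalized gradient descent flow of $P_t$ until it reaches the level $\eps_t$. By admissibility, a point starting at level at most $c$ travels at most $c^{1-\theta}/(1-\theta)$, which is less than $\rho$. This defines the middle map in
\[
M(\rho,\eps_t,t)\subset M(\rho,c,t)\longrightarrow M(2\rho,\eps_t,t)\subset M(2\rho,c,t).
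\]
The first composite is the inclusion, and the second is homotopic to the inclusion. Interleaving gives $\chi(M(\rho,c,t))=\chi(M(\rho,\eps_t,t))=\psi(v)$. For the second claim, interleave
\[
\{P_t\le c\}\subset\{P'_t\le2c\}\subset\{P_t\le3c\}\subset\{P'_t\le4c\}
\]
inside $B(v,\rho)$.

3. The coefficients of $P_t$ have Puiseux expansions at $t=0$. By part 2, when computing $\chi(M(\rho,c,t))$ we may discard all terms with positive exponent. After replacing $t$ by a power of $t$, the coefficients are then Laurent polynomials in $t$. We still have $P_t\ge-o(1)$ on $B$.

Let $G_t\subset\R^{n+1}$ be the graph of $P_t$. Because of this lower bound, $M(\rho,c,t)$ is homeomorphic to $G_t\cap W(\rho,c)$ for small $t$, where $W(\rho,c)=B(v,\rho)\times[-c,c]$. We replace these boxes by round balls. For $c''\ll\rho''\ll\rho'\ll c\ll\rho\ll1$,
\[
W(\rho'',c'')\subset B((v,0),\rho')\subset W(\rho,c)\subset B((v,0),2\rho).
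\]
Intersect with $G_t$ for small $t$. The inclusion of the two boxes becomes a homotopy equivalence, by part 1 applied twice through $W(\rho,c'')$. The inclusion of the two balls becomes one by (F1). Hence
\[
\psi(v)=\chi\bigl(G_t\cap B((v,0),\rho)\bigr),\qquad t\ll\rho\ll1 .
\]

Let $\Gamma$ be the Zariski closure of $\{(u,P_t(u),t):u\in\mathbb C^n,\ t\in\mathbb C\setminus\{0\}\}$. For real $t>0$, complex conjugation acts on the intersection of $\Gamma_t$ with the complex ball of radius $\rho$ around $(v,0)$. Its fixed set is $G_t\cap B((v,0),\rho)$. A compact semialgebraic set and the fixed set of a semialgebraic involution on it have the same Euler characteristic modulo two.

A complex algebraic set meets $\R^n\times\{0\}$ in a real algebraic set. So by (F3), in the interior of $B$ the function $\psi$ is congruent to a sum of indicators of real algebraic sets. Now (F4) gives $\mathbb D\psi\equiv\psi$.
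\end{proof}

\begin{lemma}[Parity for Most Simplices]\label{lem:most}
For every ball $B$ and every $\eta>0$ there is $t_0>0$ with the following property. Let $(P,\eps)$ and $(P',\eps')$ be admissible on $B$, with $\eps,\eps'\le t_0$ and $|P-P'|\le t_0$ on $B$. Then all simplices $Q$ in the interior of $B$, except for a set of measure less than $\eta$, satisfy
\[
\chi(\{P\le\eps\}\cap Q)=\chi(\{P'\le\eps'\}\cap Q)\qquad\text{and}\qquad\chi(\{P\le\eps\}\cap\partial Q)\equiv0 .
\]
The number $t_0$ does not depend on the center of $B$.
\end{lemma}

\begin{proof}
The statement is invariant under translations, and we may fix the dimension of the simplices. By (F1), the sets of exceptional simplices form a semialgebraic family indexed by $(P,\eps,P',\eps')$. Suppose that the claim fails along a sequence $t_0\to0$.

The boundaries of the exceptional sets lie in algebraic hypersurfaces of bounded degree. In a bounded region, the $s$-neighborhood of such a hypersurface has measure $O(s)$ \cite{Wongkew}. So an exceptional set of measure at least $\eta$ contains a ball whose radius is bounded below. Along a subsequence, all the exceptional sets contain one fixed open ball $\mathcal B$ of simplices.

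Thus for every $t>0$ there are admissible pairs with $\eps,\eps'\le t$ and $|P-P'|\le t$ on $B$ for which all simplices in $\mathcal B$ are exceptional. These conditions are semialgebraic. By definable choice \cite{vdD}, we may take semialgebraic families $(P_t,\eps_t)$ and $(P'_t,\eps'_t)$ of such pairs.

By Lemma~\ref{lem:limit}, the two families have the same specialization $\psi$ in the interior of $B$, and $\mathbb D\psi\equiv\psi$ there. Fix $Q\in\mathcal B$. Apply \eqref{eq:generic} to $K=Q$ and $K=\partial Q$, and then apply \eqref{eq:even}. For almost every small $v$, the simplex $Q+v\in\mathcal B$ is not exceptional once $t$ is small. This is a contradiction.
\end{proof}

\begin{lemma}[Flat Points]\label{lem:flat}
Let $f$ be as in Theorem~\ref{thm:cycle}, normalized by \eqref{eq:norm}. There is a dense set of points $x\in S$ for which the following holds after translating $x$ to the origin.
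\begin{enumerate}
\item The sets $S_r$ converge to a linear subspace $L$ as $r\to0$.
\item For each $R>0$ there are numbers $\tilde\eps(r)\to0$ such that $(P_{r,0},\tilde\eps(r))$ is admissible on $B(0,R)$, and almost every simplex $Q$ in the interior of this ball satisfies
\[
\chi(\{P_{r,0}\le\tilde\eps(r)\}\cap Q)=\chi(L\cap Q)\qquad\text{for all small }r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Every point.} Let $x\in S$, taken to be the origin, and let $P$ be the Taylor polynomial of $f$ of degree $k$ there. For $0<c\le1/2$, the set $Y_c=\{y:P(y)\le c\|y\|^p\}$ is closed and definable. Since $f-P=o(\|y\|^p)$, near the origin we have
\[
S\subset Y_c\subset\{y:f(y)\le2c\|y\|^p\}.
\]
So near the origin, the retraction of Lemma~\ref{lem:flow} moves each $y\in Y_c$ by at most $(2c)^{1/p}\|y\|$. This has two consequences.

First, for fixed $u$ the function $r\mapsto\dist(u,Y_c/r)$ is bounded and definable, so it converges as $r\to0$. For small $r$ it differs from $\dist(u,S_r)$ by at most $2(2c)^{1/p}\|u\|$. As $c$ is arbitrary, $S_r$ converges to a closed cone $T_x$.

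Second, $Y_c\cap B(0,r)$ is contractible for small $r$ by (F1). Composing a contraction with the retraction shows that, for small $r$,
\begin{equation}\label{eq:contract}
S\cap B(x,r)\ \text{ contracts to a point within }\ S\cap B(x,2r).
\end{equation}

\emph{Generic points.} The set $S$ is locally compact, so Baire's theorem applies. Metrize the convergence of sets. For integers $j,m\ge1$, consider the points $x\in S$ such that the sets $(S-x)/r$ with $r\le1/m$ are pairwise within distance $1/j$. These points form a closed subset of $S$. For fixed $j$ these subsets cover $S$, so the union $O_j$ of their interiors is open and dense.

Similarly, let $J_m$ be the set of points at which \eqref{eq:contract} holds for all $r\le1/m$. The union $O_0$ of the interiors of the closures of the $J_m$ is open and dense. We prove the lemma for $x$ in the dense set $\bigcap_{j\ge0}O_j$.

1. Since $x\in O_j$ for all $j\ge1$, we have $(S-x_i)/r_i\to T_x$ whenever $x_i\to x$ in $S$ and $r_i\to0$. Given $v\in T_x$, choose $x_i\in S$ with $(x_i-x)/r_i\to v$. Then $(S-x_i)/r_i$ also converges to $T_x-v$, so $T_x-v=T_x$. Thus the cone $T_x$ is an additive group, and hence a linear subspace $L$.

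2. Write $P_r=P_{r,0}$. Its coefficients are constant multiples of powers of $r$, so the family is definable. Put
\[
\tilde\eps(r)=r+\inf\{\eps>0:(P_r,\eps)\text{ is admissible on }B(0,R)\}.
\]
This function is definable, and it tends to $0$ by \eqref{eq:taylor}. Admissibility is preserved when $\eps$ increases, so $(P_r,\tilde\eps(r))$ is admissible. By \eqref{eq:generic} and Fubini's theorem, it suffices to show that the specialization $\psi$ of this family is $1_L$ in the interior of $B(0,R)$.

By Lemma~\ref{lem:limit}, $\psi(v)=\chi(M(\rho,c,r))$ for $r\ll c\ll\rho\ll1$. On $M(\rho,c,r)$ we have $f_r\le3c/2$, so this set lies within distance $(2c)^{1/p}$ of $S_r$. If $v\notin L$, it is therefore empty, and $\psi(v)=0$.

Let $v\in L$. Since $x\in O_0$, there is an $m$ such that $J_m$ is dense in $S$ near $x$. So for small $r$ there is a point $y\in J_m/r$ with $\|y-v\|\le\rho$. In particular $M(\rho,c,r)$ is nonempty. Lemma~\ref{lem:flow} deforms $M(\rho,c,r)$ into $S_r\cap B(v,2\rho)$, staying inside $\{f_r\le3c/2\}\cap B(v,2\rho)$. Since $B(v,2\rho)\subset B(y,3\rho)$, property \eqref{eq:contract} then contracts it within $S_r\cap B(y,6\rho)$.

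Both steps take place in $M(7\rho,2c,r)$. So the inclusion $M(\rho,c,r)\subset M(7\rho,2c,r)$ is null-homotopic. By Lemma~\ref{lem:limit} it is also a homotopy equivalence. Hence $M(\rho,c,r)$ is contractible, and $\psi(v)=1$.
\end{proof}

\begin{lemma}[Continuity of Best Responses]\label{lem:BR}
Let $h(a,b)$ be continuous, and let $h(\cdot,b)$ be regular invex for every $b$. Then $h(\cdot,b)$ has a unique minimizer $m(b)$, and $m$ is continuous.
\end{lemma}

\begin{proof}
Uniqueness is Theorem~\ref{thm:main}. For continuity we use the argument of \cite{TSH}. Fix $b_0$ and $\rho>0$. For $b$ near $b_0$, the function $h(\cdot,b)$ exceeds $h(m(b_0),b)$ on the sphere of radius $\rho$ around $m(b_0)$. The sublevel set $\{a:h(a,b)\le h(m(b_0),b)\}$ therefore misses this sphere. It contains $m(b_0)$ and $m(b)$, and it is connected, as are all sublevel sets of an invex $\cC^1$ function increasing at infinity \cite[Theorem~2]{TSH}. Hence $\|m(b)-m(b_0)\|<\rho$.
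\end{proof}

\end{document}
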